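\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\title{Optimal Clearing with Multiple Brownian Inputs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wei, \c{C}etinkaya and Cline showed that, in a clearing system fed by several drifted Brownian motions, an instantaneous rate policy minimizes the average cost among renewal-type policies whose cycles have a finite second moment. First, we give a short proof of this theorem. It needs only Wald's identities, Fubini's theorem, a Gaussian tail bound and the expansion of one square, and it yields the optimal threshold, the optimal cost and uniqueness together. Second, we give short proofs of the other policy comparisons of those authors, including the comparison of hybrid and time-based policies.
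\end{abstract}

\section{Introduction}

In a stochastic clearing system, random input accumulates until a controller removes all of it at once \cite{Stid74,Stid77}. Orders waiting for a truck and passengers waiting for a shuttle are standard examples. Each clearing has a fixed cost, and the controller must weigh this against the cost of keeping the input waiting.

Wei, \c{C}etinkaya and Cline \cite{WCC} study this problem with several drifted Brownian inputs, each with its own waiting cost. They introduce the instantaneous rate policy (IRP), which clears when the total rate of waiting cost reaches a threshold. Their main result \cite[Theorem 20]{WCC} is that the best IRP has the least average cost among all renewal-type policies with square-integrable cycle length. The purpose of this paper is to prove that result, in the same generality, by a simpler argument.

\subsection{Related Work}

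Optimal clearing levels are studied in \cite{Stid77}, and \cite{KPS03} evaluates clearing policies for an input with Brownian and compound Poisson parts. More recently, \cite{HBC20} treats time-dependent delay penalties, and \cite{WP26} treats batching with abandonment. General average-cost impulse control is handled by verification theorems in \cite{DY11} for Brownian motion and in \cite{CS19} for L\'evy processes. The latter work assumes a nonnegative running cost, whereas the running cost here takes both signs.

The closest work is \cite{WCC}, which contains the only proof of the theorem that we know of in the literature. (The companion paper \cite{WCCb} applies the same method to Poisson input.) That proof constructs, for each input, a martingale involving the area under the input and the square of the input. To stop it at an unbounded time, it considers the uniform integrability of three families of random variables, using H\"older's inequality and Gaussian absolute moments for the area. It then recombines the inputs, reduces to IRPs by Jensen's inequality, and minimizes over the threshold a cost computed from first-passage transforms.

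The two devices that we use are classical. The first is the identity $\E[\int_0^\infty Y\,dA]=\E[Y_\infty A_\infty]$ for a suitably integrable martingale $Y$ and adapted increasing process $A$ starting at zero; see \cite[Section 1.4]{KS91}. We prove the case that we need, $A_t=t\wedge\tau$. The second is to express the objective through a function of the stopped state and optimize that function pointwise, as in Beibel and Lerche \cite{BL97}.

\subsection{Contributions}

The model, the policies and the comparison theorems are due to \cite{WCC}, and our Proposition \ref{prop:formula} is an algebraic rearrangement of Proposition 19 there. What we contribute is the proofs, which use no result of \cite{WCC}.
\begin{enumerate}
\item We observe that, in the expected waiting cost of a cycle, the Brownian noise at each instant can be replaced by its value at the end of the cycle. This removes the area martingale and the task of stopping it, which is the technical core of the original proof. No stochastic calculus takes its place.
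\item We absorb the fixed cost into a square. This removes the reduction to IRPs, the transforms and the minimization over the threshold.
\item We compare quantity-based, time-based and $(T_Q+T)$-policies without a joint moment generating function. We compare hybrid and time-based policies using first moments only.
\end{enumerate}
Section \ref{sec:problem} sets up the model. Section \ref{sec:cost} treats average cost, and the whole proof of the main theorem is in Subsections \ref{sub:formula}--\ref{sub:opt}. Section \ref{sec:service} treats service performance, and Section \ref{sec:concl} concludes.

\section{Problem Description}\label{sec:problem}

The inputs are $N_i(t)=D_it+\sigma_iB_i(t)$, $i=1,\ldots,n$, where $D_i,\sigma_i>0$ and $(B_1,\ldots,B_n)$ is a standard $n$-dimensional Brownian motion with respect to a filtration $\{\G_t\}$, for example its natural one. A clearing costs $A_D>0$, plus $c_i$ for each unit of type $i$. A waiting unit of type $i$ costs $\omega_i\geq0$ per unit time, and the $\omega_i$ are not all zero. Put
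\[
\mu=\sum_{i=1}^n\omega_iD_i,\qquad v=\sum_{i=1}^n\omega_i^2\sigma_i^2,\qquad
\kappa=\frac{v}{2\mu},\qquad C=\sum_{i=1}^nc_iD_i,
\]
so that $\mu,v>0$. Within a cycle, waiting cost accrues at the rate
\[
X(t)=\sum_{i=1}^n\omega_iN_i(t)=\mu t+Z(t),\qquad\text{where}\quad Z(t)=\sum_{i=1}^n\omega_i\sigma_iB_i(t).
\]
The waiting cost up to time $t$ is $W(t)=\int_0^tX(u)\,du$.

A renewal-type policy repeats the same stopping rule after every clearing, so we identify it with its cycle length $\tau$, a stopping time of $\{\G_t\}$. We call $\tau$ \emph{admissible} if $\E[\tau]>0$ and $\E[\tau^2]<\infty$. It may depend on the histories of all $n$ inputs, not only on $X$.

\subsection{Average Cost Criterion}

As in \cite{WCC}, the average cost of a policy is the renewal-reward ratio
\[
AC(\tau)=\frac{A_D+\sum_{i=1}^nc_i\E[N_i(\tau)]+\E[W(\tau)]}{\E[\tau]}.
\]

\subsection{Service Performance Criterion}

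The average weighted delay rate of a policy is $AWDR(\tau)=\E[W(\tau)]/\E[\tau]$. It is compared between policies with the same clearing frequency $1/\E[\tau]$.

\section{Average Cost Model}\label{sec:cost}

Subsection \ref{sub:formula} computes the waiting cost of any admissible policy, and Subsection \ref{sub:irp} checks that every IRP is admissible. The main theorem follows in Subsection \ref{sub:opt}. Subsection \ref{sub:qt} applies the same formula to other policies.

\subsection{A Unified Formula for Expected Waiting Cost}\label{sub:formula}

We first recall Wald's identities for Brownian motion (see \cite[Section 2.4]{MP10}), with their textbook proof.

\begin{lem}\label{lem:wald}
Let $Y=\sum_ia_iB_i$ with real coefficients, let $s^2=\sum_ia_i^2$, and let $\tau$ be a stopping time with $\E[\tau]<\infty$. Then, for every $u\geq0$,
\[
\E[Y(\tau)\mid\G_u]=Y(\tau\wedge u),\qquad \E[Y(\tau)]=0,\qquad \E[Y(\tau)^2]=s^2\E[\tau].
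\]
\end{lem}

\begin{proof}
The continuous martingales $Y(t)$ and $Y(t)^2-s^2t$ remain martingales when stopped at $\tau$. Hence $\E[Y(\tau\wedge t)^2]=s^2\E[\tau\wedge t]\leq s^2\E[\tau]$. The martingale $Y(\tau\wedge t)$ is thus bounded in $L^2$, so it converges in $L^2$ to its almost sure limit $Y(\tau)$. Letting $t\to\infty$ gives all three identities.
\end{proof}

In particular, $\E[N_i(\tau)]=D_i\E[\tau]$, $\E[X(\tau)]=\mu\E[\tau]$ and $\E[Z(\tau)^2]=v\E[\tau]$. The next result expresses the waiting cost through a square.

\begin{prop}\label{prop:formula}
If $\tau$ is admissible, then $W(\tau)$ is integrable and, for every real $M$,
\begin{equation}\label{eq:square}
\frac{M^2}{2\mu}+\E[W(\tau)]=(M-\kappa)\E[\tau]+\frac{\E[(X(\tau)-M)^2]}{2\mu}.
\end{equation}
\end{prop}

\begin{proof}
Since $\{\tau>u\}\in\G_u$, Lemma \ref{lem:wald} gives
\begin{equation}\label{eq:replace}
Z(u)1_{\tau>u}=\E[Z(\tau)1_{\tau>u}\mid\G_u].
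\end{equation}
Taking absolute values and expectations and integrating over $u\geq0$, we get $\E[\int_0^\tau|Z(u)|\,du]\leq\E[\tau|Z(\tau)|]$. This is finite because $\tau$ and $Z(\tau)$ are in $L^2$. Fubini's theorem therefore allows the same calculation without absolute values, which gives $\E[\int_0^\tau Z(u)\,du]=\E[\tau Z(\tau)]$. Adding the drift,
\[
\E[W(\tau)]=\E\bigl[\tfrac12\mu\tau^2+\tau Z(\tau)\bigr].
\]
Since $X(\tau)=\mu\tau+Z(\tau)$, we also have
\[
(X(\tau)-M)^2=2\mu\bigl(\tfrac12\mu\tau^2+\tau Z(\tau)\bigr)+Z(\tau)^2-2MX(\tau)+M^2.
\]
The right side has expectation $2\mu\E[W(\tau)]+(v-2\mu M)\E[\tau]+M^2$. Dividing by $2\mu$ gives \eqref{eq:square}.
\end{proof}

\subsection{Instantaneous Rate Policy}\label{sub:irp}

The IRP with threshold $M>0$ has cycle length $\tau_M=\inf\{t\geq0:X(t)\geq M\}$.

\begin{lem}\label{lem:irp}
For every $M>0$, $\tau_M$ is admissible, $X(\tau_M)=M$ almost surely, and $\E[\tau_M]=M/\mu$.
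\end{lem}

\begin{proof}
The variable $X(u)$ is normal with mean $\mu u$ and variance $vu$, so
\[
\Prob(\tau_M>u)\leq\Prob(X(u)<M)\leq\E\bigl[e^{\mu(M-X(u))/v}\bigr]=e^{\mu M/v-\mu^2u/(2v)}.
\]
Hence $\E[\tau_M^2]<\infty$. Continuity of paths gives $X(\tau_M)=M$, and then Lemma \ref{lem:wald} gives $\mu\E[\tau_M]=M>0$.
\end{proof}

\subsection{Optimality of IRP}\label{sub:opt}

We can now prove \cite[Theorem 20]{WCC}, together with the exact excess cost of every competing policy.

\begin{thm}\label{thm:main}
Let $M^*=\sqrt{2\mu A_D}$. Every admissible $\tau$ satisfies
\begin{equation}\label{eq:main}
AC(\tau)=C+M^*-\kappa+\frac{\E[(X(\tau)-M^*)^2]}{2\mu\E[\tau]}.
\end{equation}
Consequently, the IRP with threshold $M^*$ minimizes the average cost over all renewal-type policies whose cycle length has a finite second moment, and in particular over all IRPs. The minimum is $C+M^*-\kappa$, and every minimizer equals $\tau_{M^*}$ almost surely.
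\end{thm}

\begin{proof}
For $M=M^*$, the left side of \eqref{eq:square} is $A_D+\E[W(\tau)]$. Add $\sum_ic_i\E[N_i(\tau)]=C\E[\tau]$ and divide by $\E[\tau]$ to obtain \eqref{eq:main}. The last term of \eqref{eq:main} is nonnegative. By Lemma \ref{lem:irp}, $\tau_{M^*}$ is admissible and makes this term zero, so it is optimal.

Any minimizer $\tau$ has $X(\tau)=M^*$ almost surely. Then $\tau\geq\tau_{M^*}$, and $\E[\tau]=M^*/\mu=\E[\tau_{M^*}]$ by Lemma \ref{lem:wald}, so $\tau=\tau_{M^*}$ almost surely.
\end{proof}

\begin{rem}
The proof in \cite{WCC} can also be shortened by routine means: work with $X$ alone, drop the transforms, and apply It\^o's formula to $(X-M)^2$, in the manner of \cite{Pes98}. This leads to \eqref{eq:square} once $\int_0^\tau(X-M)\,dZ$ is shown to have mean zero. However, the quadratic variation of that integral grows like $\tau^3$, while only $\E[\tau^2]$ is assumed finite. Boundedness in $L^2$ is therefore unavailable, and a further argument is needed, such as truncation with a maximal inequality. The proof above needs neither the stochastic integral nor this further argument.
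\end{rem}

\begin{rem}
Nothing is gained by allowing cycles with $\E[\tau]<\infty$ and $\E[\tau^2]=\infty$. Indeed, $W(\tau)\geq\mu\tau^2/4-K$ pathwise, where $K=\int_0^\infty(\mu u/2-X(u))_+\,du$. With $\theta=\mu/(2v)$, the bound $y_+\leq e^{\theta y}/\theta$ gives $\E[K]\leq\theta^{-1}\int_0^\infty e^{-\mu^2u/(8v)}\,du<\infty$. Such cycles thus have $AC(\tau)=+\infty$, and $\tau_{M^*}$ is optimal among all cycles with positive finite mean.
\end{rem}

\subsection{Quantity-based, Time-based and $(T_Q+T)$-Policies}\label{sub:qt}

For an admissible $\tau$ with mean $m$, taking $M=\mu m=\E[X(\tau)]$ in \eqref{eq:square} gives
\begin{equation}\label{eq:var}
AWDR(\tau)=\frac{\mu m}{2}-\kappa+\frac{\Var[X(\tau)]}{2\mu m},\qquad
AC(\tau)=C+\frac{A_D}{m}+AWDR(\tau).
\end{equation}
To evaluate a policy, it is therefore enough to find one mean and one variance.

Let $N=\sum_iN_i$, $D=\sum_iD_i$, $\sigma^2=\sum_i\sigma_i^2$ and $T_Q=\inf\{t\geq0:N(t)\geq Q\}$. The $(T_Q+T)$-policy has cycle length $T_Q+T$, where $Q,T\geq0$ are not both zero. It is a quantity-based policy (QP) if $T=0$ and a time-based policy (TP) if $Q=0$. Put
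\[
\rho=\sum_{i=1}^n\Bigl(\omega_i-\frac{\mu}{D}\Bigr)^2\sigma_i^2,\qquad
\Delta=\sum_{i=1}^n\omega_i(2D\sigma_i^2-D_i\sigma^2).
\]
Expanding $\rho$ shows that $v-\rho=\mu\Delta/D^2$. The next result recovers the comparisons in \cite[Theorems 7, 12 and 17]{WCC}.

\begin{thm}
The average costs of the best QP and the best TP exceed $AC(\tau_{M^*})$ by $\rho/(2\mu)$ and $v/(2\mu)$, respectively. The best $(T_Q+T)$-policy is the best QP if $\Delta>0$, and the best TP if $\Delta<0$.
\end{thm}

\begin{proof}
By Lemma \ref{lem:irp} with all weights equal to one, and since $T_0=0$, the cycle $T_Q+T$ is admissible with mean $m=Q/D+T$. The process $R=X-(\mu/D)N=\sum_i(\omega_i-\mu/D)\sigma_iB_i$ has no drift, and $X(T_Q)=\mu Q/D+R(T_Q)$. Lemma \ref{lem:wald} gives $\Var[X(T_Q)]=\rho Q/D$. By the strong Markov property, $\Var[X(T_Q+T)]=\rho Q/D+vT$. With $\alpha=T/m$, formula \eqref{eq:var} becomes
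\[
AC(T_Q+T)=C-\kappa+\Bigl(\frac{A_D}{m}+\frac{\mu m}{2}\Bigr)+\frac{(1-\alpha)\rho+\alpha v}{2\mu}.
\]
The pair $(m,\alpha)$ ranges over $(0,\infty)\times[0,1]$, with $\alpha=0$ for a QP and $\alpha=1$ for a TP. The term in large parentheses has minimum $M^*$. The last term is affine in $\alpha$, with slope $\Delta/(2D^2)$. Both assertions follow.
\end{proof}

\section{Service Performance Model}\label{sec:service}

The instantaneous rate hybrid policy (IRHP) of \cite{WCC} has cycle length $\tau_M\wedge T$, where $M,T>0$. In \cite{WCC} it is compared with the TP through an exact formula for the variance of $X(\tau_M\wedge T)$. We instead bound the expected waiting cost at each instant.

\subsection{A Key Inequality}

A path that has not yet reached $M$ lies below every path that has been stopped at $M$. The following lemma integrates this observation over time.

\begin{lem}\label{lem:key}
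For $M,T>0$, we have $\E[W(\tau_M\wedge T)]<\frac{\mu}{2}\bigl(\E[\tau_M\wedge T]\bigr)^2$.
\end{lem}

\begin{proof}
Put $p(u)=\Prob(\tau_M>u)$, $g(u)=\E[X(u)1_{\tau_M>u}]$ and $m(u)=\E[\tau_M\wedge u]=\int_0^up(s)\,ds$. Lemma \ref{lem:wald} at $\tau_M\wedge u$ gives $\mu m(u)=g(u)+M(1-p(u))$. Hence
\[
\mu m(u)p(u)-g(u)=(1-p(u))\,\E[(M-X(u))1_{\tau_M>u}]\geq0.
\]
The inequality is strict for all small $u>0$. Indeed, $1-p(u)\geq\Prob(X(u)\geq M)>0$, and $X(u)<M$ on the event $\{\tau_M>u\}$, whose probability tends to one as $u\downarrow0$. Since $m$ is absolutely continuous with derivative $p$,
\[
\E[W(\tau_M\wedge T)]=\int_0^Tg(u)\,du<\mu\int_0^Tm(u)p(u)\,du=\frac{\mu}{2}m(T)^2.\qedhere
\]
\end{proof}

\subsection{Comparison of AWDR under a Fixed Clearing Frequency}

The last result recovers \cite[Theorems 24 and 25]{WCC}.

\begin{thm}
Among admissible policies with a given mean cycle length $m$, the IRP with threshold $\mu m$ has the least AWDR, and every IRHP has strictly smaller AWDR than the TP. Both statements also hold for average cost.
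\end{thm}

\begin{proof}
By Lemma \ref{lem:irp}, $\tau_{\mu m}$ has mean $m$ and makes the variance in \eqref{eq:var} zero, so it minimizes AWDR. The TP with period $m$ has AWDR equal to $m^{-1}\int_0^m\mu u\,du=\mu m/2$. By Lemma \ref{lem:key}, an IRHP with mean $m$ has a strictly smaller one. Finally, \eqref{eq:var} shows that $AC-AWDR$ depends only on $m$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Once the noise within a cycle is replaced by its terminal value, the optimality theorem of \cite{WCC} reduces to the expansion of a square. The excess average cost of an admissible policy is the mean squared distance between its waiting cost rate at clearing and the level $\sqrt{2\mu A_D}$, divided by $2\mu\E[\tau]$. The IRP at that level is optimal because it makes this distance zero.

\end{document}
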